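# Regression as a generalized function when density may not exist

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional mean is treated as a generalized function, that is, through its integrals against test functions. The regressor may have any distribution on the unit cube of $R^d$. For Hölder smoothness $s>d/2$ the minimax error is shown to equal an explicit functional of the probabilities of small cubes, up to constants that depend only on $s$ and $d$. Conditionally on the regressors the same holds for every $s>0$ and every configuration of points. One matching estimator, which uses $s$ but no knowledge of the distribution, attains these bounds. If the distribution has full support and the errors have conditional variances bounded below and bounded third moments, this estimator, conditionally centered and normalized, is asymptotically a Gaussian white noise. For $s>d/2$ the root-$n$ rate is attainable exactly when the density of the absolutely continuous component has an integrable reciprocal; the estimator is then efficient whatever the singular component. Under the same integrability condition, ordinary nearest neighbor matching with a suitable number of matches is efficient for $d=2,3$, $s=2$ and $C^1$ test functions with interior support.

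## 1 Introduction

Many econometric quantities are integrals $\int m\psi\,dx$ of a conditional mean $m$. Weighted average derivatives, Fourier coefficients and mean outcomes under a counterfactual distribution of regressors are examples. Theory may suggest that $m$ is smooth, but it seldom says anything about the distribution of the regressors (the design), which can have mass points, singular components and sparsely populated regions.

**Example 1.** Suppose that respondents round their answers, and that an answer with $j$ binary digits occurs with probability proportional to $2^{-\beta j}$. The design is discrete, yet its support is the whole cube, so $\int m\psi\,dx$ is identified. There is no density by which to weight the observations. It is not evident how well the integral can be estimated, or whether a good estimator is asymptotically normal.

Zinde-Walsh (2008) proposed to develop asymptotic theory for arbitrary designs by treating estimators as generalized random processes. For the density this gives a root-$n$ Gaussian limit under every distribution, after the correction in Zinde-Walsh (2017). For regression the 2008 paper considered the Nadaraya–Watson error multiplied by the density estimator, and needed a further assumption to remove that factor. Zinde-Walsh (2013) pairs conditional moments with test functions through the distribution function of the regressor. Schafgans and Zinde-Walsh (2026) give pointwise limits without a density. This leaves the questions of how well $m$ itself can be estimated as a generalized function under a given design, and of what the limit process is.

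This paper answers both questions for designs on a cube.

- Theorem 1 gives the minimax error for every design and sample size when the smoothness $s$ exceeds $d/2$, and conditionally on the regressors for all $s>0$.
- Theorem 2 shows that the estimator attaining this error has a white noise approximation around its conditional mean for every design with full support, whatever the rate.
- Theorem 3 shows, for $s>d/2$, that the estimator is efficient whenever the root-$n$ rate is possible.
- Theorem 4 removes the smoothness of the design density from the theory of ordinary nearest neighbor matching, for smooth test functions with interior support.

Several lines of work are close. Donoho (1994) expresses the minimax risk for a linear functional through a modulus of continuity. Armstrong and Kolesár (2021) apply this to treatment effects, and for Lipschitz classes they obtain asymptotic normality without an overlap assumption. Mou, Ding, Wainwright and Bartlett (2023) give variational risk bounds for reproducing kernel classes and evaluate them in examples with weak overlap. Theorem 1 can be read as an evaluation of the modulus for all designs and all Hölder exponents. For noiseless data, Krieg and Sonnleitner (2024) characterize the optimal integration error by the distance to the sample. Their use of cubes on which the points are well spread is adapted here.

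Matching with a penalty on the weights appears in Kallus (2020), transport weights in Dunipace (2021), and regression adjustment of matches in Abadie and Imbens (2011). Holzmann and Meister (2024) reach the root-$n$ rate with polynomial fits on Voronoi cells, for densities bounded above and away from zero. Efficient estimation with a merely square integrable Riesz representer is known from Hirshberg and Wager (2021). What is new in Theorem 3 is therefore that efficiency is achieved by an estimator which stays optimal when no such representer exists.

Section 2 defines the rate functional and the estimator. Section 3 gives the minimax theorem and examples, Section 4 the limit processes, and Section 5 the results on matching without adjustment. Section 6 concludes. Proofs are in Appendix A, and Appendix B lists the standard facts they use.

## 2 The conditional mean as a generalized function and the matching estimator

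### 2.1 The model and small cube probabilities

Let $(X_i,Y_i)$, $i=1,\dots,n$, be a random sample from $Y=m(X)+u$, with $X\in\Omega=[0,1]^d$. The distribution $\mu$ of $X$ is arbitrary. Write $\mu=f\,dx+\mu_{\rm sing}$, where the singular part includes any mass points, and put
$$V=\int_\Omega \frac{dx}{f(x)}\in[1,\infty].$$
Fix a Borel set of full Lebesgue measure that is null for $\mu_{\rm sing}$. Let $r=1/f$ at the points of this set where $f>0$, and $r=0$ elsewhere.

For $s>0$ let $p=\lceil s\rceil-1$. The class $H^s$ consists of the functions on $\Omega$ whose derivatives of order at most $p$ are bounded by one, and whose derivatives of order $p$ are Hölder with exponent $s-p$ and constant one.

**Assumption A (conditional moments).**

(a) $m\in H^s$.

(b) $E(u|X)=0$ and $\sigma^2(x)=E(u^2|X=x)\le1$.

Bounds other than one change only the constants below. As a generalized function, $m$ is the functional $(m,\psi)=\int_\Omega m\psi\,dx$. Except in Section 5 the test functions need not be smooth.

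Dyadic cubes $Q\subset\Omega$ are taken half open, with the boundary of $\Omega$ included so that each generation partitions $\Omega$. The side of $Q$ is $\ell_Q$ and its volume is $|Q|$. For a finite measure $M$ on $\Omega$ define
$$\Gamma(M)=\sup\Big\{\sum_Q c_Q|Q|:\ \ 0\le c_Q\le \ell_Q^{\,s},\ \ \sum_Q c_Q^2\,M(Q)\le1\Big\},\tag{1}$$
where the sums run over a family of disjoint dyadic cubes, which is also chosen freely. Two measures will be used: $n\mu$, and the counting measure $M_n=\sum_i\delta_{X_i}$.

### 2.2 The estimator

*Step 1 (matching).* Consider measurable weights $W_i(x)\ge0$ with $\sum_iW_i(x)=1$, and set
$$a_i=\int_\Omega W_i\,dx,\qquad T(Q)=\int_Q\sum_iW_i(x)|x-X_i|^s\,dx,\qquad T=T(\Omega).$$
Choose the weights to solve the convex problem
$$\Delta=\min_W\ \big\{T+\|a\|\big\},\qquad \|a\|^2=\sum_ia_i^2.\tag{2}$$
A minimizer exists by weak compactness; take the one of least $L_2$ norm. The first term favors close matches and the second discourages repeated use of an observation.

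*Step 2 (partition).* Let $\delta_Q=(T(Q)/\ell_Q^{d+s})^{1/s}$. Call $Q$ *good* if $\delta_Q\le\varepsilon$, where $\varepsilon\in(0,1]$ is a constant depending only on $d$ and $s$, fixed in Lemma 2. If $s\le1$, or if $\Omega$ is not good, stop and put $\hat m=\sum_iW_iY_i$.

Otherwise let $\ell_0=(T\Delta)^{1/(2s)}$, which is positive. Starting from $\Omega$, replace a cube by its $2^d$ children whenever all of them are good and have side at least $\ell_0$. This ends in a finite partition $\mathcal Q$.

*Step 3 (adjustment).* For $Q\in\mathcal Q$ let $a_i(Q)=\int_QW_i\,dx$, and let $3Q$ be the concentric cube of side $3\ell_Q$. Let $\hat P_Q$ be the polynomial of degree at most $p$ that minimizes $\sum_{X_i\in3Q}a_i(Q)(Y_i-P(X_i))^2$. Define
$$\hat m(x)=\sum_iW_i(x)\big[Y_i+\hat P_Q(x)-\hat P_Q(X_i)\big],\qquad x\in Q.\tag{3}$$

There is no bandwidth to choose. The estimator is linear in the responses, $(\hat m,\psi)=\sum_iw_i(\psi)Y_i$, and is meant to be used through these integrals rather than pointwise. Write $\mathbf X=(X_1,\dots,X_n)$ and $\bar m=E(\hat m|\mathbf X)$.

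## 3 Rate of convergence for an arbitrary design

**Theorem 1.** *There are constants $c,C>0$, depending only on $d$ and $s$, with the following properties.*

*(a) Let $s>0$, and let $X_1,\dots,X_n$ be any points of $\Omega$. Under Assumption A, for every bounded measurable $\psi$,*
$$E\big[(\hat m-m,\psi)^2\,\big|\,\mathbf X\big]\le C\|\psi\|_\infty^2\,\Gamma(M_n)^2 .$$
*With standard normal errors, every estimator $\hat\theta$ of $(m,1)$ satisfies*
$$\sup_{m\in H^s}E\big[(\hat\theta-(m,1))^2\,\big|\,\mathbf X\big]\ge c\,\Gamma(M_n)^2 .$$
*Moreover $c\,\Gamma(M_n)\le\Delta\le C\,\Gamma(M_n)$.*

*(b) Let $s>d/2$. For every distribution $\mu$ on $\Omega$ and every $n$, both risk bounds hold for unconditional expectations, with $\Gamma(n\mu)$ in place of $\Gamma(M_n)$. The lower bound applies also to estimators that use $\mu$.*

Proof. See Appendix A.

Thus for $s>d/2$ knowledge of the design is worth at most a constant factor. The value $\Delta$ of problem (2) tells the user the order of the best achievable conditional error.

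The same rates hold in the norm $\|g\|_{-\tau}^2=\sum_j(1+|j|^2)^{-\tau}(g,e_j)^2$, where $\{e_j\}$ is the cosine basis of $\Omega$ and $\tau>d/2$. For the upper bound, sum over $j$; for the lower bound, keep the term $j=0$.

The two functionals can differ when $s<d/2$. Under the uniform design $\Gamma(n\mu)=n^{-1/2}$, while empty cubes always give $\Gamma(M_n)\ge cn^{-s/d}$.

**Corollary 1.** *For every $\mu$, $\Gamma(n\mu)\to0$ if and only if the support of $\mu$ is $\Omega$, and $\sqrt n\,\Gamma(n\mu)\uparrow\sqrt V$. Hence for $s>d/2$ the minimax mean squared error is $O(1/n)$ if and only if $V<\infty$.*

Proof. See Appendix A.

A singular component therefore never decides whether the root-$n$ rate is possible. When that rate is impossible, the singular component can determine the rate completely. In the next two examples $f=0$, and the stated orders are minimax rates when $s>d/2$.

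**Example 2 (rounding).** As in Example 1, let $\mu$ spread a mass proportional to $2^{-\beta j}$ evenly over the centers of the cubes of generation $j\geq0$, where $\beta>0$. Then
$$\Gamma(n\mu)\asymp n^{-s/(2s+\beta)}$$
in every dimension. To see this, take $h=2^{-j}$ with $nh^{2s+\beta}\asymp1$. Cubes of side at most $h$ contribute at most $h^s$ to (1). Larger cubes have $\mu(Q)\ge ch^\beta|Q|$, so by the Cauchy–Schwarz inequality they contribute $O((nh^\beta)^{-1/2})=O(h^s)$.

Conversely, at least half of the cubes of generation $j+1$ contain no center of a generation earlier than $j$. Their total mass is $O(h^\beta)$, so $c_Q\asymp h^s$ is admissible on them.

**Example 3 (a singular continuous design).** Let $d=1$, and let the binary digits of $X$ be independent with probabilities $\alpha_0,\alpha_1>0$, $\alpha_0\neq\alpha_1$. Then $\Gamma(n\mu)\asymp n^{-\kappa}$, where $\kappa=q/(1+q)<1/2$ and $q\in(0,1)$ solves
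$$\alpha_0^{-q}+\alpha_1^{-q}=2^{\,1+s+(1-s)q}.$$
A root exists by comparing the two sides at $q=0$ and $q=1$. For $s=1$ and $\alpha_0=0.2$ this gives $\kappa\approx0.39$.

For the proof, note that the equation makes $\nu(Q)=\big(\ell_Q^{1+s-2s\kappa}\mu(Q)^{-\kappa}\big)^{1/(1-\kappa)}$ a probability measure on digit sequences, with independent digits. We have
$$c_Q|Q|\le\big(c_Q^2\mu(Q)\big)^\kappa\nu(Q)^{1-\kappa},$$
with equality when $c_Q=\ell_Q^s$. Hölder's inequality gives $\Gamma(n\mu)\le n^{-\kappa}$.

Under $\nu$, the logarithm of $\nu(Q)/(\ell_Q^{2s}\mu(Q))$ along successive generations is a random walk with bounded steps and positive drift. Stop it when the ratio first reaches $n$. The stopping intervals have total $\nu$-mass one and ratios between $n$ and a constant multiple of $n$. On them $c_Q=\ell_Q^s$ is admissible and gives the matching lower bound.

## 4 Limit process for the estimator

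**Assumption B (errors).** $\sigma^2(x)$ is bounded away from zero and $E(|u|^3|X=x)$ is bounded.

Define
$$v_n^2=\sum_iw_i(1)^2\sigma^2(X_i),\qquad \lambda_n=v_n^{-2}\sum_iw_i(1)^2\sigma^2(X_i)\,\delta_{X_i}.$$
Then $\lambda_n$ is a probability measure on $\Omega$.

**Theorem 2.** *Let $s>0$, let Assumptions A and B hold, and let $\mu$ be any distribution with support $\Omega$. Then $v_n\asymp\|a\|\le\Delta$ and*
$$|(\bar m-m,\psi)|\le C\|\psi\|_\infty\sqrt{T\Delta}.$$
*Almost surely, for any continuous $\psi_1,\dots,\psi_J$, the conditional law of $\big((\hat m-\bar m,\psi_j)/v_n\big)_{j\le J}$ given $\mathbf X$ approaches, in the Prokhorov distance, the centered Gaussian law with covariances*
$$\int\psi_j\psi_{j'}\,d\lambda_n .$$

Proof. See Appendix A.

Along any subsequence on which $\lambda_n$ converges weakly, the limit is a generalized Gaussian process, namely white noise with the limiting intensity. By Corollary 1 the support condition is needed even for uniform consistency.

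The bias need not be negligible relative to $v_n$, but its bound is computable. For continuous $\psi>0$, the interval centered at $(\hat m,\psi)$ with half length
$$C\|\psi\|_\infty\sqrt{T\Delta}+z\Big(\sum_iw_i(\psi)^2\Big)^{1/2},$$
where $z$ is the two-sided normal critical value, has at least nominal asymptotic coverage. Its length is of order $\Delta$.

When the root-$n$ rate is possible, the bias vanishes at that scale and the intensity is explicit.

**Theorem 3.** *Let $s>d/2$ and $V<\infty$, and let Assumption A hold. For every continuous $\psi$,*
$$\sqrt n\,(\hat m-m,\psi)=\frac1{\sqrt n}\sum_i\psi(X_i)r(X_i)u_i+o_p(1).$$
*Consequently $\sqrt n(\hat m-m)$ converges to the generalized Gaussian process with mean functional zero and covariance functional*
$$\int_\Omega\psi_1\psi_2\,\frac{\sigma^2}{f}\,dx.\tag{4}$$

Proof. See Appendix A.

The summand $\psi ru$ is the efficient influence function of $(m,\psi)$; see Newey (1994) or Hirshberg and Wager (2021). No continuity or boundedness of $f$ is used, and the singular component does not enter (4).

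## 5 Relaxing assumptions on the design for matching without adjustment

For $s=2$ and smooth test functions, Steps 2 and 3 can be omitted. The reason is that the average displacement $\sum_iW_i(x)(X_i-x)$ is exactly the gradient of a function that is of second order in the matching distance. It is therefore of second order as a generalized function, however irregular the design.

Ordinary matching has the same property. There the function is the squared distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011). Let $\hat m_k(x)$ be the average response of the $k$ observations nearest to $x$, with ties broken by index.

**Theorem 4.** *Let Assumption A hold with $s=2$, and let $\psi\in C^1$ have support $S$ in the interior of $\Omega$.*

*(a) The unadjusted estimator $\sum_iW_iY_i$ of Step 1 satisfies the upper bounds of Theorem 1, with $\|\psi\|_{C^1}$ in place of $\|\psi\|_\infty$.*

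*(b) Let $d\ge2$, $k\to\infty$ and $k/n\to0$. If $1/f$ is integrable on a neighborhood of $S$, then*
$$(\hat m_k-m,\psi)=\frac1n\sum_i\psi(X_i)r(X_i)u_i+O_p\big((k/n)^{2/d}\big)+o_p(n^{-1/2}).$$
*In particular, $(\hat m_k,\psi)$ is efficient for $d=2,3$ when also $k=o(n^{1-d/4})$.*

Proof. See Appendix A.

Second order bias for matching was obtained by Abadie and Imbens (2006) for smooth densities. Viel, Truquet and Yamane (2025) obtain it, and efficiency for $d\le3$, for a Lipschitz design density bounded away from zero. Their results allow the target distribution to reach the boundary and do not rely on its smoothness for the bias bound. Theorem 4 places the smoothness requirement on the test function instead.

## 6 Conclusions

For regressors on a cube and $s>d/2$, small cube probabilities determine how well the conditional mean can be estimated as a generalized function. One estimator attains this accuracy for all designs. It has a white noise approximation under full support and is efficient when $1/f$ is integrable. For $s\le d/2$ the risk is determined here only conditionally on the regressors. Adaptation to unknown $s$ and dependent observations are not treated.

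## 7 Appendix A

Constants $C,c$ depend only on $d$ and $s$ unless stated otherwise. Put
$$b=a/\|a\|,\qquad \Phi(x)=\min_i\big(|x-X_i|^s+b_i\big).$$

**Lemma 1.** *(a) After a change of $W$ on a null set, $W_i(x)>0$ implies $|x-X_i|^s+b_i=\Phi(x)$. Also $\int_\Omega\Phi\,dx=\Delta$ and $\sum_i\Phi(X_i)^2\le1$.*

*(b) For each $\eta\in(0,1]$ there are disjoint dyadic cubes covering $\{\Phi>0\}$, on each of which*
$$\ell_Q^s\le\inf_Q\Phi,\qquad \sup_Q\Phi\le(1+\eta)\inf_Q\Phi,\qquad \sup_Q\Phi\le C_\eta\ell_Q^s .$$

*Proof.* (a) Since $\sum_ia_i=1$, the norm is differentiable at $a$, with gradient $b$. So the minimizer of (2) also minimizes the linear functional $\int\sum_iW_i(x)(|x-X_i|^s+b_i)\,dx$, with $b$ held fixed. This gives the first claim. Then $\int\Phi\,dx=T+\sum_ia_ib_i=\Delta$. Finally $0\le\Phi(X_i)\le b_i$ and $\|b\|=1$.

(b) There is $K_\eta$ such that $(y+z)^s\le(1+\eta/2)y^s+K_\eta z^s$ for $y,z\ge0$. Hence
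$$\Phi(x')\le(1+\eta/2)\Phi(x)+K_\eta|x-x'|^s.\tag{5}$$
Choose $\gamma\in(0,1]$ with $K_\eta d^{s/2}\gamma\le\eta/2$. Take the maximal dyadic cubes with $\ell_Q^s\le\gamma\inf_Q\Phi$. They cover $\{\Phi>0\}$ by continuity. The first inequality holds by construction and the second by (5).

If $Q\ne\Omega$, its parent contains a point where $\Phi<(2\ell_Q)^s/\gamma$, and (5) gives the third inequality. If $Q=\Omega$, use $\Phi\le d^{s/2}+1$. ∎

**Lemma 2.** *For a suitable $\varepsilon$ the estimator (3) is well defined, $\sum_{Q\in\mathcal Q}\ell_Q^{d+s}\le C\sqrt{T\Delta}$, and*
$$\Big|w_i(\psi)-\int\psi W_i\,dx\Big|\le C_1\sum_{Q\in\mathcal Q}a_i(Q)\,\delta_Q\sup_Q|\psi|\le\tfrac12a_i\|\psi\|_\infty .\tag{6}$$
*If the procedure stops in Step 2, the left side of (6) is zero. In all cases,*
$$|(\bar m-m,\psi)|\le C\|\psi\|_\infty\sqrt{T\Delta}.\tag{7}$$

*Proof.* Note that $T\le\sqrt{T\Delta}$. If $s\le1$, the bias is at most $\|\psi\|_\infty T$. If $\Omega$ is not good, it is at most $2\|\psi\|_\infty\le2\varepsilon^{-s}\|\psi\|_\infty T$. It remains to treat (3), where $s>1$.

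Every $Q\in\mathcal Q$ is good. Either $\ell_Q<2\ell_0$ or $Q$ has a child that is not good. Therefore
$$\ell_Q^{d+s}\le(2\ell_0)^s|Q|+2^{d+s}\varepsilon^{-s}T(Q).$$
Summing gives the bound on $\sum\ell_Q^{d+s}$.

Fix $Q\in\mathcal Q$. Let $\langle\cdot\rangle$ denote the average over pairs $(x,i)$, $x\in Q$, under the probability measure $|Q|^{-1}W_i(x)\,dx$. With $t=|x-X_i|/\ell_Q$ we have $\langle t^s\rangle=\delta_Q^s\le\delta_Q$, and $\langle t\rangle\le\delta_Q$ by Jensen's inequality.

Let $z$ be a basis of the polynomials of degree at most $p$, orthonormal for the uniform distribution on $Q$ and obtained by rescaling a fixed basis. Then $|z|\le C$ on $3Q$, and $|z(x)-z(X_i)|\le C(t+t^s)$ because $p<s$. The Gram matrix of the fit is
$$G=\big\langle I(X_i\in3Q)\,z(X_i)z(X_i)'\big\rangle,$$
whereas $\langle z(x)z(x)'\rangle$ is the identity matrix. The two integrands differ by at most $Ct$. For $X_i\in3Q$ this is a Lipschitz bound, and otherwise $t\ge1$. So $G$ is within $C\delta_Q$ of the identity, and $\|G^{-1}\|\le2$ for small $\varepsilon$.

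The adjustment on $Q$ adds $a_i(Q)e_{Q,i}$ to the weight of $Y_i$, where
$$e_{Q,i}=I(X_i\in3Q)\,D'G^{-1}z(X_i),\qquad D=\frac1{|Q|}\int_Q\psi(x)\sum_jW_j(x)\big(z(x)-z(X_j)\big)\,dx .$$
Since $|D|\le C\delta_Q\sup_Q|\psi|$, the first inequality in (6) follows. Fix $\varepsilon$ so that also $C_1\varepsilon\le1/2$; this gives the second.

Formula (3) reproduces polynomials of degree at most $p$ on $Q$. Let $\rho$ be the remainder of the Taylor polynomial of $m$ at the center of $Q$. Then
$$\int_Q\psi(\bar m-m)\,dx=\int_Q\psi\Big(\sum_iW_i\,\rho(X_i)-\rho\Big)dx+\sum_ia_i(Q)e_{Q,i}\,\rho(X_i).$$
We have $|\rho|\le C\ell_Q^s$ on $3Q\cap\Omega$, and $|\rho(X_i)|\le C(\ell_Q^s+|x-X_i|^s)$ for $x\in Q$. So the right side is at most $C\|\psi\|_\infty(\ell_Q^{d+s}+T(Q))$ in absolute value. Summing over $Q$ gives (7). ∎

**Lemma 3.** *Let $s>d/2$ and $\eta\in(0,1)$. Call $Q$ deficient if $M_n(Q)<(1-\eta)n\mu(Q)$, and let $Z_\eta$ be the sum of $\ell_Q^{2s}\,n\mu(Q)$ over all deficient dyadic cubes. Then $EZ_\eta\le C\eta^{-2}$, and $EZ_\eta\to0$ for each fixed $\mu$.*

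*Proof.* By (B1),
$$EZ_\eta\le\sum_Q\ell_Q^{2s}\,n\mu(Q)\,e^{-\eta^2n\mu(Q)/2}.$$
Each term is at most $2\eta^{-2}\ell_Q^{2s}$ and tends to zero. Also $\sum_Q\ell_Q^{2s}=\sum_{j\ge0}2^{j(d-2s)}<\infty$. Apply dominated convergence. ∎

**Lemma 4.** *Let $\psi$ be bounded with $\int_{\psi\ne0}\psi^2/f\,dx<\infty$. Suppose that weights $\xi_i$, depending on $\mathbf X$, satisfy $n\sum_i\xi_i^2\le\int\psi^2/f\,dx+o_p(1)$, and that $\sum_i\xi_ig(X_i)\to_p\int\psi g\,dx$ for every continuous $g$. Then*
$$n\sum_i\big(\xi_i-\psi(X_i)r(X_i)/n\big)^2\to_p0 .$$

*Proof.* Expand the square and use the law of large numbers:
$$n\sum_i\Big(\xi_i-\frac{g(X_i)}n\Big)^2\le\int\frac{\psi^2}f\,dx-2\int\psi g\,dx+\int g^2d\mu+o_p(1)=\|\psi r-g\|^2_{L_2(\mu)}+o_p(1).$$
Also $n^{-1}\sum_i(\psi r-g)^2(X_i)\to_p\|\psi r-g\|_{L_2(\mu)}^2$. Continuous functions are dense in $L_2(\mu)$, so the triangle inequality completes the proof. ∎

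**Proof of Theorem 1.**

*Upper bound in (a).* By (6) the conditional variance is at most $\frac94\|\psi\|_\infty^2\|a\|^2$. Together with (7), this bounds the conditional mean squared error by $C\|\psi\|_\infty^2\Delta^2$.

Take the cubes of Lemma 1(b) with $\eta=1$, and set $c_Q=\ell_Q^s$. Then
$$\sum_Qc_Q^2M_n(Q)\le\sum_i\Phi(X_i)^2\le1,$$
so this choice is admissible in (1). Hence $\Delta=\int\Phi\,dx\le C\sum_Qc_Q|Q|\le C\,\Gamma(M_n)$.

*Lower bounds.* Let $M$ be $M_n$ in (a) and $n\mu$ in (b). Take a finite admissible family with $\sum c_Q|Q|\ge\Gamma(M)/2$. Fix a nonzero smooth function $0\le\chi\le1$ with support in $(0,1)^d$. Let $\chi_Q$ be its rescaling to $Q$, and put
$$g=c_0\sum_Qc_Q\chi_Q.$$
Because $c_Q\le\ell_Q^s\le1$, the functions $c_Q\chi_Q$ have uniformly bounded Hölder norms. At most two of them, or of their derivatives, are nonzero at any given pair of points. So $g\in H^s$ for a small $c_0\le1$ depending only on $d$ and $s$.

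With standard normal errors, the Kullback–Leibler divergence between the samples under $m=g$ and $m=0$ is $\frac12\int g^2dM\le\frac12$. The targets differ by $\int g\,dx\ge c\,\Gamma(M)$. Now (B2) gives both lower bounds. Applying the conditional one to $(\hat m,1)$ shows that $\Gamma(M_n)\le C\Delta$.

*Upper bound in (b).* Let $(c_Q)$ be admissible for $M_n$, and take $\eta=1/2$ in Lemma 3. Separating the deficient cubes gives
$$\sum_Qc_Q^2\,n\mu(Q)\le2+Z_{1/2}.$$
So $c_Q/\sqrt{2+Z_{1/2}}$ is admissible for $n\mu$. Therefore $\Gamma(M_n)^2\le(2+Z_{1/2})\Gamma(n\mu)^2$. Take expectations and use (a) and Lemma 3. ∎

**Proof of Corollary 1.** If the support is not $\Omega$, some dyadic cube $Q$ is null, and $\Gamma(n\mu)\ge\ell_Q^{d+s}$ for all $n$. Suppose the support is $\Omega$. Cubes of side at most $h$ contribute at most $h^s$ to (1). On each of the finitely many larger cubes, $c_Q\le(n\mu(Q))^{-1/2}\to0$. So $\Gamma(n\mu)\to0$.

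Multiplying the $c_Q$ by $\sqrt n$ in (1) and using the Cauchy–Schwarz inequality shows that
$$n\,\Gamma(n\mu)^2\uparrow\sup\sum_Q|Q|^2/\mu(Q),$$
where the supremum is over disjoint families. It is at most $V$, since $|Q|^2\le\mu(Q)\int_Qdx/f$. It is at least $V$, by (B3) and Fatou's lemma applied to whole generations. ∎

**Proof of Theorem 2.** By (6), $a_i/2\le w_i(1)\le3a_i/2$, so $v_n\asymp\|a\|$ under Assumption B. The bias bound is (7).

Almost surely $M_n(Q)\to\infty$ for every dyadic cube; fix such a realization. Since $\|b\|=1$, some $X_i\in Q$ has $b_i\le M_n(Q)^{-1/2}$. Hence
$$\sup_Q\Phi\le d^{s/2}\ell_Q^s+M_n(Q)^{-1/2}.$$
Applying this to the cubes of an arbitrarily fine generation gives $\sup_\Omega\Phi\to0$.

By Lemma 1(a), $\max_ib_i\le\sup\Phi\to0$ and $\Delta\to0$. Also $|x-X_i|\to0$ uniformly over the pairs with $W_i(x)>0$. By Lemma 2 the sides of the cubes in $\mathcal Q$ tend to zero uniformly.

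Apply (6) to the function $\psi-\psi(X_i)$. Only its values at points uniformly close to $X_i$ enter. So for continuous $\psi$, uniformly in $i$,
$$w_i(\psi)=\psi(X_i)w_i(1)+o(1)\,a_i .\tag{8}$$
The conditional covariances of $(\hat m-\bar m,\psi_j)/v_n=\sum_iw_i(\psi_j)u_i/v_n$ are therefore $\int\psi_j\psi_{j'}d\lambda_n+o(1)$. The Liapunov sum satisfies
$$v_n^{-3}\sum_i|w_i(\psi_j)|^3E(|u_i|^3|X_i)=O(\max_ib_i)\to0 .$$
Every subsequence has a further subsequence along which the covariance matrices converge. Along it, Liapunov's theorem and the Cramér–Wold device give the corresponding Gaussian limit. The assertion follows. ∎

**Proof of Theorem 3.** Since $V<\infty$, the support is $\Omega$. The statements about $\Phi$ and the weights in the preceding proof did not use Assumption B, so they hold here.

Fix $\eta\in(0,1)$ and take the cubes of Lemma 1(b). If $Q$ is not deficient, then
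$$n\int_Q\Phi^2d\mu\le\frac{(1+\eta)^2}{1-\eta}\sum_{X_i\in Q}\Phi(X_i)^2 .$$
The deficient cubes contribute at most $C_\eta^2Z_\eta=o_p(1)$ in total. Since $\eta$ is arbitrary, $n\int\Phi^2d\mu\le1+o_p(1)$. By the Cauchy–Schwarz inequality,
$$\sqrt n\,\Delta=\sqrt n\int\Phi\,dx\le\Big(nV\int\Phi^2f\,dx\Big)^{1/2}\le\sqrt V+o_p(1).\tag{9}$$

Now $\|a\|\le\Delta$, and $\sum_ia_ig(X_i)\to\int g\,dx$ for continuous $g$ because the matching distances tend to zero. Lemma 4 with $\psi=1$ gives
$$n\sum_i\big(a_i-r(X_i)/n\big)^2\to_p0.\tag{10}$$
Hence $\sqrt n\|a\|\to_p\sqrt V$. By (9), $T=\Delta-\|a\|=o_p(n^{-1/2})$. By (7), the bias is $o_p(n^{-1/2})$.

We next show that the adjustment has a negligible effect on the weights. Let $y_i=\sum_Qa_i(Q)\delta_Q\le a_i$, so that $|w_i(1)-a_i|\le C_1y_i$. If there is no adjustment, put $y_i=0$. For large $n$ we have $\ell_0\le1$, and all cubes of $\mathcal Q$ have side at least $\ell_0$. By Jensen's inequality,
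$$\sum_iy_i=\sum_Q|Q|\delta_Q\le(T/\ell_0^s)^{1/s}=(T/\Delta)^{1/(2s)}\to_p0 .$$
For any $A>0$, (10) and the Cauchy–Schwarz inequality give
$$n\sum_iy_i^2\le n\sum_iy_ia_i\le A\sum_iy_i+\sqrt n\|a\|\Big[\Big(\int_{r>A}r^2d\mu\Big)^{1/2}+o_p(1)\Big].$$
Letting $A\to\infty$ shows that $n\sum_iy_i^2\to_p0$. With (8) and (10), this yields
$$n\sum_i\big(w_i(\psi)-\psi(X_i)r(X_i)/n\big)^2\to_p0 .$$
The conditional Chebyshev inequality now gives the linear representation. Its summands are i.i.d. with covariances (4), so the central limit theorem applies. ∎

**Proof of Theorem 4.** In (a) let $\Psi=\Phi$. In (b) let $W_i(x)=1/k$ for the $k$ nearest observations and zero for the others, and let $\Psi=\sum_iW_i|x-X_i|^2$. This is the minimum, over $k$-element subsets, of the mean squared distance from $x$.

In both cases $\Psi$ is a minimum of finitely many smooth functions. It is Lipschitz, and where it is differentiable its gradient is that of every function attaining the minimum. Hence $\nabla\Psi=2\sum_iW_i(x-X_i)$ almost everywhere. Since $\psi\nabla m$ is Lipschitz with interior support,
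$$\int\psi\,\nabla m\cdot\sum_iW_i(X_i-x)\,dx=\frac12\int\Psi\,\mathrm{div}(\psi\nabla m)\,dx .$$
The Taylor remainder is at most $C\sum_iW_i|x-X_i|^2\le C\Psi$. So
$$\Big|\int\psi\Big(\sum_iW_im(X_i)-m\Big)dx\Big|\le C\|\psi\|_{C^1}\int_S\Psi\,dx.\tag{11}$$
In (a) we have $\int\Psi\,dx=\Delta$, and the conditional variance is at most $\|\psi\|_\infty^2\|a\|^2$. The proof of Theorem 1 then applies.

*Distances in (b).* Let $R(x)$ be the distance to the $k$-th neighbor. Let $\omega$ be the volume of the unit ball, and $h=(k/n\omega)^{1/d}$. Choose $t_0>0$ so that $1/f$ is integrable on the closed $t_0$-neighborhood $S'\subset\Omega$ of $S$. Balls centered in $S$ have positive mass, so a finite covering gives $\sup_SR\to_p0$.

For $t\le t_0$ put $f_t(x)=\mu(B(x,t))/(\omega t^d)$. By (B1),
$$P(R(x)>t)\le e\cdot\exp\big(-f_t(x)(t/h)^d/2\big).$$
By Markov's inequality, $f\le2f_t(x)$ on at least half of $B(x,t)$. Averaging over this ball and integrating in $x$ gives
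$$\int_SP(R(x)>t)\,dx\le2e\int_{S'}\exp\big(-f\,(t/h)^d/4\big)\,dx .$$
For $\zeta=(\min(R,t_0)/h)^d$ it follows that
$$E\int_S(\zeta-A)_+\,dx\le8e\int_{S'}f^{-1}e^{-Af/4}\,dx,$$
which tends to zero as $A\to\infty$, uniformly in $n$. Thus $\zeta$ is uniformly integrable on the product of the probability space and $S$.

For almost every $x\in S$, (B3) and $k\to\infty$ give $\zeta(x)\to_p1/f(x)$. Therefore $\int_S|\zeta-1/f|\,dx\to_p0$. Since $\Psi\le R^2$ and $d\ge2$, (11) and Hölder's inequality show that the bias is $O_p(h^2)$.

*Weights in (b).* Let $\xi_i=\int\psi W_i\,dx$. Given $\eta>0$, Lusin's theorem provides a compact $F\subset S$ on which $f$ is continuous and positive, with $\int_{S\setminus F}dx/f<\eta$. Let
$$F_n=\{x\in F:\ R(x)^d\le(1+\eta)h^d/f(x)\}.$$
Then $|F\setminus F_n|\to_p0$, so $\int_{S\setminus F_n}\zeta\,dx\le\eta+o_p(1)$.

For any function $0\le U\le1$, ordering pairs of points by their distance from $X_i$ gives
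$$\Big(\int U\,dx\Big)^2\le2\omega\int U(x)|x-X_i|^d\,dx.$$
Apply this to the restriction of $kW_i$ to $S\setminus F_n$ and sum over $i$. On the event $\sup_SR\le t_0$,
$$n\sum_i\Big(\int_{S\setminus F_n}W_i\,dx\Big)^2\le2\int_{S\setminus F_n}\zeta\,dx\le2\eta+o_p(1).$$

The set $\{x\in F_n:W_i(x)>0\}$ lies within $O(h)$ of $X_i$. On it $f$ is therefore constant up to a factor $1+o(1)$, uniformly in $i$. By the definition of $F_n$, its volume times that constant is at most $(1+\eta+o(1))\omega h^d$. Hence $\int_{F_n}fW_i\,dx\le(1+\eta+o(1))/n$. By the Cauchy–Schwarz inequality and $\sum_iW_i=1$,
$$n\sum_i\Big(\int_{F_n}\psi W_i\,dx\Big)^2\le(1+\eta+o(1))\int_S\frac{\psi^2}{f}\,dx .$$
The triangle inequality and $\eta\to0$ give the first hypothesis of Lemma 4. The second follows from $\sup_SR\to_p0$. That lemma and the conditional Chebyshev inequality finish the proof. ∎

## 8 Appendix B

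**(B1) Binomial bounds.** If $N$ is binomial with mean $\Lambda$, then $P(N<(1-\eta)\Lambda)\le e^{-\eta^2\Lambda/2}$. Also $Ee^{-N}\le e^{-\Lambda/2}$, so for $k\ge1$,
$$P(N<k)\le\min(1,e^{k-\Lambda/2})\le e^{1-\Lambda/(2k)}.$$

**(B2) Two-point bound** (Tsybakov, 2009, Chapter 2). Suppose two distributions have Kullback–Leibler divergence at most $1/2$ and parameter values $\theta_0,\theta_1$. Then every estimator has mean squared error at least $(\theta_1-\theta_0)^2/16$ under one of them.

**(B3) Differentiation of measures** (Rudin, 1987, Chapter 7). For Lebesgue almost every $x$, $\mu(B)/|B|\to f(x)$ as $B$ shrinks to $x$ through balls centered at $x$ or through dyadic cubes containing $x$.

Convergence of generalized random processes means joint convergence in distribution of their values at any finite set of test functions (Gel'fand and Vilenkin, 1964).
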